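# When Entangled Transmitters Enlarge the Capacity Region of the Gaussian Interference Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when entanglement between the transmitters enlarges the capacity region of the two-user real scalar Gaussian interference channel. It does so for all cross gains and all positive powers, with two exceptions. The first is that each cross link is absent or very strong. The second is strong interference with cross gains of opposite sign and equal total power at the two receivers. In both cases, even non-signaling transmitters gain nothing. The classification covers weak and mixed interference, where the unassisted region is not known in general. For the same channel, entanglement never moves the corner points and is never worth more than one bit per user. For discrete channels with strong interference, we prove a converse with dependent inputs. We also give such a channel on which, with entangled transmitters, decoding both messages at both receivers is strictly suboptimal.

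## I. Introduction

Proposals for future wireless networks include the distribution of entanglement among nodes that otherwise communicate classically. The value of this resource depends on whether it helps on the channels that such networks use. The standard model for two competing wireless links is the Gaussian interference channel (IC).

Quek and Shor [2] gave discrete ICs on which nonlocal correlations improve communication. Leditzky et al. [3] and Nötzel [4] found entanglement advantages for multiple access channels (MACs), and Pereg, Deppe and Boche [5] developed general bounds for that model. Recent work treats MACs with causal state information [6] and relay channels [7]. The channels in these separations are built around nonlocal games or similar constructions. Fawzi and Fermé [8] obtained a gain for the binary adder MAC, but with non-signaling correlations that also involve the receiver.

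Hawellek, Mohan, Aghaee and Deppe [1] gave inner and outer bounds for the general IC with entangled transmitters, and a separation based on the magic square game. They asked for advantages on channels that do not come from games. They also observed that the classical converse for strong interference breaks down under entanglement, and left that case open. They stressed a further obstacle: an advantage is hard to certify when the classical capacity region is unknown.

In this paper, we decide for every two-user real scalar Gaussian IC whether entanglement enlarges the capacity region (Theorem 4). We get around the unknown classical region by comparing boundaries near a corner point. Suppose that one user backs off by $\varepsilon$ from its single-user capacity. Without entanglement, the other user gains $O(\varepsilon)$. With entanglement, outside two exceptional families, it gains $\varepsilon^{1/2+o(1)}$ at one corner at least. We also bound the advantage by one bit per user. For discrete channels with strong interference, we show that the classical rate bounds survive with dependent inputs, whereas the optimality of joint decoding does not.

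Several earlier ideas enter the proofs. Noorzad, Effros and Langberg [9] showed that weak dependence between the inputs of a MAC can yield much more rate than it costs. They create the dependence with a node that has access to both messages, and we create it without communication. Our encoding measurements follow Winter's measurement compression [10]. That entanglement can generate correlated samples more cheaply than shared randomness goes back to Ambainis et al. [11]. Our corner-point converse uses an auxiliary receiver, in the spirit of Gohari and Nair [12].

Section II defines the model, and Section III recalls the classical bounds. Section IV states the main results, and Section V gives a channel example. Sections VI to X contain the proofs, and Section XI discusses what remains open.

## II. Definitions

### A. Basic Definitions

Rates are in nats. We write $\mathsf C(x)=\frac12\ln(1+x)$ and $[x]^+=\max\{x,0\}$. The binary entropy function is $h_b$, and $x[i]$ is the $i$th symbol of a block $x$. The Gaussian IC is

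$$Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2,$$

where $a,b\in\mathbb R$ and the noises are independent, standard normal and memoryless. Every input block of length $n$ must satisfy $\|x_k\|^2\le nP_k$, where $P_1,P_2>0$. Put

$$C_k=\mathsf C(P_k),\qquad S_1=1+P_1+a^2P_2,\qquad S_2=1+b^2P_1+P_2 .$$

The *mirror* of a statement is obtained by exchanging the indices $1,2$ and the gains $a,b$.

### B. Interference Channel with Entangled Transmitters

**Definition 1** ([1]). A code of length $n$ with entangled transmitters consists of:

- two message sets of sizes $\lceil e^{nR_1}\rceil$ and $\lceil e^{nR_2}\rceil$;
- a state $\varphi_{E_1E_2}$ shared by the transmitters;
- for each message $m_k$, a POVM on $E_k$ whose outcome is the input block $x_k$;
- a decoder at each receiver $k$, which estimates $m_k$ from the output block $y_k$.

The messages $M_1,M_2$ are independent and uniform. The capacity region $\mathcal C_{\rm ET}$ is the closure of the set of rate pairs achievable with vanishing average error probability.

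Deterministic encoders give the unassisted region $\mathcal C$. Shared randomness does not enlarge $\mathcal C$, since its best realization can be fixed.

A *non-signaling code* may draw $(X_1,X_2)$ from any conditional law given $(m_1,m_2)$ under which the law of $X_k$ depends only on $m_k$. Equivalently,

$$M_1\text{ is independent of }(M_2,X_2),\qquad M_2\text{ is independent of }(M_1,X_1). \tag{1}$$

The receivers remain unassisted. Denoting the resulting region by $\mathcal C_{\rm NS}$, we have $\mathcal C\subseteq\mathcal C_{\rm ET}\subseteq\mathcal C_{\rm NS}$.

## III. Bounds on the Capacity of the Classical Interference Channel

### A. Strong and Noisy Interference

If $|a|,|b|\ge1$, then $\mathcal C$ is given by [13]–[15]

$$R_1\le C_1,\qquad R_2\le C_2,\qquad R_1+R_2\le\tfrac12\ln\min\{S_1,S_2\}. \tag{2}$$

A discrete memoryless IC has *strong interference* if

$$I(X_1;Y_1|X_2)\le I(X_1;Y_2|X_2),\qquad I(X_2;Y_2|X_1)\le I(X_2;Y_1|X_1) \tag{3}$$

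for all independent inputs. Costa and El Gamal [16] proved that (3) then holds for independent input blocks of every length. They deduced that no rate is lost if each receiver must decode both messages.

The Gaussian IC has *noisy interference* if

$$|a|(1+b^2P_1)+|b|(1+a^2P_2)\le1. \tag{4}$$

Treating interference as noise then achieves the sum capacity [17]–[19], which is

$$R_{\rm TIN}=\tfrac12\ln(S_1S_2)-\mathsf C(a^2P_2)-\mathsf C(b^2P_1).$$

### B. Han–Kobayashi Inner Bound

Han–Kobayashi coding with Gaussian inputs is not always optimal [20], but it is always within half a bit of optimal. Define

$$D_1=\mathsf C\Big(\frac{P_1}{1+b^2P_1}\Big),\qquad G_1=\mathsf C\Big(a^2P_2+\frac{P_1}{1+b^2P_1}\Big),$$

and let $D_2,G_2$ be their mirrors. Let $\mathcal R_0\subset\mathbb R^2$ be defined by the following inequalities and their mirrors:

$$R_1\le C_1,\qquad R_1+R_2\le\tfrac12\ln S_1+D_2,\qquad R_1+R_2\le G_1+G_2,$$
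$$2R_1+R_2\le\tfrac12\ln S_1+D_1+G_2 .$$

**Lemma 1** ([21], in the form of [22]; see [23, Ch. 6]). Let $\ell=\frac12\ln2$. If $R_1,R_2\ge0$ and $(R_1+\ell,R_2+\ell)\in\mathcal R_0$, then $(R_1,R_2)\in\mathcal C$.

### C. Corner Points

Define

$$r_a=\begin{cases}\frac12\ln S_1-C_1,&a\ne0,\\ \infty,&a=0,\end{cases}\qquad r_b=\tfrac12\ln S_2-\mathsf C(\min\{b^2,1\}P_1),$$

and let $r=\min\{r_a,r_b,C_2\}$. The largest $R_2$ with $(C_1,R_2)\in\mathcal C$ is $r$. The difficult case $0<|a|<1$, known as Costa's corner-point problem, was settled by Polyanskiy and Wu [24]. Gohari and Nair [12] showed that the boundary has finite slope there. We reprove both facts in Section VIII.

We call $(C_1,r)$ the *first corner* and its mirror the *second corner*.

## IV. Main Results

Theorems 1 to 5 concern the Gaussian IC of Section II.

### A. Inner Bound

**Theorem 1.** Let $0\le\lambda<\frac12$, and let $c=\pm\frac4\pi\sqrt{\lambda(1-\lambda)P_1P_2}$ with either sign. A pair of positive rates belongs to $\mathcal C_{\rm ET}$ if the numbers $\tilde R_k=R_k+h_b(\lambda)$ satisfy

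$$\begin{aligned}\tilde R_k&\le C_k,\qquad k=1,2,\\ \tilde R_1+\min\{\tilde R_2,\mathsf C(a^2P_2)\}&\le\tfrac12\ln S_1+ac/S_1,\\ \tilde R_2+\min\{\tilde R_1,\mathsf C(b^2P_1)\}&\le\tfrac12\ln S_2+bc/S_2 .\end{aligned} \tag{5}$$

For $\lambda=0$, the pair belongs to $\mathcal C$.

The number $c$ is the covariance of the two inputs. It has order $\sqrt\lambda$, while its price $h_b(\lambda)$ has order $\lambda\ln(1/\lambda)$.

### B. Outer Bound

**Theorem 2.** Let $(R_1,R_2)\in\mathcal C_{\rm NS}$.

(a) There is a real $c$ with $c^2\le P_1P_2$ such that

$$\begin{aligned}R_1&\le\mathsf C(P_1-c^2/P_2),\qquad R_2\le\mathsf C(P_2-c^2/P_1),\\ R_1+R_2&\le\tfrac12\ln(S_1+2ac)+[C_2-\mathsf C(a^2P_2)]^+,\\ R_1+R_2&\le\tfrac12\ln(S_2+2bc)+[C_1-\mathsf C(b^2P_1)]^+ .\end{aligned} \tag{6}$$

For pairs in $\mathcal C$, one may take $c=0$.

(b) The pair $([R_1-\ln2]^+,[R_2-\ln2]^+)$ belongs to $\mathcal C$.

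### C. Corner Points

**Definition 2.** The first corner is *soft* if $r<C_2$ and, in addition, $r_a\ne r_b$ or $ab>0$. Softness of the second corner is the mirror condition.

Define

$$F(\varepsilon)=\max\{R_2:(C_1-\varepsilon,R_2)\in\mathcal C\}-r,$$

and define $F_{\rm ET}$ and $F_{\rm NS}$ in the same way from $\mathcal C_{\rm ET}$ and $\mathcal C_{\rm NS}$.

**Theorem 3.** There are constants $K,\kappa,\varepsilon_0>0$, depending only on the channel, such that for $0\le\varepsilon\le\varepsilon_0$,

$$0\le F(\varepsilon)\le K\varepsilon,\qquad F_{\rm ET}(\varepsilon)\le F_{\rm NS}(\varepsilon)\le K\sqrt\varepsilon .$$

If the first corner is soft, then for $0<\varepsilon\le\varepsilon_0$,

$$F_{\rm ET}(\varepsilon)\ge\kappa\sqrt{\frac{\varepsilon}{\ln(1/\varepsilon)}} .$$

The mirror statements also hold. In particular, $\mathcal C$, $\mathcal C_{\rm ET}$ and $\mathcal C_{\rm NS}$ have the same corner points.

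### D. Channels with an Entanglement Advantage

The following theorem is our main result.

**Theorem 4.** For all $a,b\in\mathbb R$ and $P_1,P_2>0$, the following are equivalent:

1. $\mathcal C_{\rm ET}=\mathcal C$.
2. $\mathcal C_{\rm NS}=\mathcal C$.
3. At least one of these conditions holds:
   - **(A)** ($a=0$ or $a^2\ge1+P_1$) and ($b=0$ or $b^2\ge1+P_2$).
   - **(B)** $|a|\ge1$, $|b|\ge1$, $ab<0$ and $S_1=S_2$.

The common region is $[0,C_1]\times[0,C_2]$ under (A), and it is given by (2) under (B).

*Remark 1.* Entanglement therefore enlarges the region whenever $0<|a|<1$ or $0<|b|<1$. It also detects a sign that the classical region ignores. If $P_1=P_2=P$ and $1\le a^2<1+P$, the channels with $b=a$ and $b=-a$ have the same region $\mathcal C$. Entanglement enlarges it for the first channel and not for the second.

A larger region need not have a larger sum capacity. The next theorem decides this question for strong, mixed, one-sided and noisy interference.

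**Theorem 5.**

(a) If $a=0$ or $|a|\ge1$, entanglement increases the sum capacity if and only if the first corner is soft. The mirror statement also holds.

(b) If $ab\ne0$ and (4) holds, entanglement increases the sum capacity if and only if $a/S_1+b/S_2\ne0$.

In both parts, if entanglement gives no increase, then neither do non-signaling codes.

### E. Discrete Channels with Strong Interference

**Theorem 6.** Consider a discrete memoryless IC satisfying (3). For every $(R_1,R_2)\in\mathcal C_{\rm NS}$, there is a joint input law $p_{X_1X_2}$ such that

$$R_1\le I(X_1;Y_1|X_2),\qquad R_2\le I(X_2;Y_2|X_1),\qquad R_1+R_2\le\min_{k=1,2}I(X_1,X_2;Y_k).$$

This is the Costa–El Gamal region without the requirement of independent inputs. A bound of the same form for the MAC appears in [8].

## V. Channel Example

Theorem 6 suggests that strong interference might still reduce the IC to two MACs, with each receiver decoding both messages. We show that it does not.

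### A. Magic Square Game

Player $k$ receives a question $q_k\in\{1,2,3\}$ and answers with three bits $A_k=(A_k(1),A_k(2),A_k(3))$. The answer $A_1$ must have even parity, and $A_2$ must have odd parity. The players win if $A_1(q_2)=A_2(q_1)$. For independent uniform questions, classical strategies win with probability at most $8/9$, while an entangled strategy always wins [25].

### B. Channel Model and Capacity Results

The input of transmitter $k$ is $(q_k,A_k,s_k)$, where $A_k$ has the required parity and $s_k$ is one further bit. If the game is won, let $z=A_1(q_2)=A_2(q_1)$ and set

$$Y_1=(q_1,q_2,\;s_1,\;s_2\oplus z),\qquad Y_2=(q_1,q_2,\;s_1\oplus z,\;s_2).$$

If the game is lost, each output is uniform on its 36 values.

**Theorem 7.** This channel has strong interference, and its sum capacity with entangled transmitters is $\ln36$. If both receivers must decode both messages, the sum capacity is strictly less than $\ln36$, even for non-signaling codes.

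The reason is that winning the game forces the bit $z$ to be random. A receiver that has decoded its own message still does not know the input of its own transmitter, and the classical argument needs that input.

## VI. Proof of Theorem 1 (Inner Bound)

By closure, we may assume that the inequalities (5) are strict. They are continuous in the powers, so it suffices to meet the relaxed constraints $\|x_k\|^2\le n(1+\xi)P_k$ for arbitrarily small $\xi>0$. Fix such a $\xi$, smaller than a quarter of the least slack in (5).

We treat $\lambda>0$. For $\lambda=0$, the same decoding analysis applies with one codeword per message and no measurement.

*1) Shared State.* Let

$$|\psi\rangle=\sqrt{1-\lambda}\,|00\rangle\pm\sqrt\lambda\,|11\rangle,$$

with the sign of $c$. Choose $\lambda'\in(\lambda,\frac12)$ with $h_b(\lambda')<h_b(\lambda)+\xi$. Let $\mathcal T\subset\{0,1\}^n$ consist of the strings of weight at most $\lambda'n$, so that $d=|\mathcal T|\le e^{nh_b(\lambda')}$.

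The transmitters share the normalized projection $|\phi\rangle$ of $|\psi\rangle^{\otimes n}$ onto the span of $\{|z\rangle|z\rangle:z\in\mathcal T\}$. Each local space has dimension $d$. By the law of large numbers, $\|\phi-\psi^{\otimes n}\|\to0$.

For $x\in\mathbb R^n$, define

$$\chi_z(x)=\prod_{i:\,z[i]=1}\operatorname{sgn}x[i],\qquad |v(x)\rangle=\sum_{z\in\mathcal T}\chi_z(x)|z\rangle .$$

The functions $\chi_z$ are orthonormal under $\mu_k=\mathcal N(0,P_k)^{\otimes n}$. For $X\sim\mu_k$, we therefore have $\mathbb E|v(X)\rangle\langle v(X)|=\mathbb 1$ and $\|v(X)\|^2=d$.

*2) Code Construction.* Let $L=n^2d$. For each message $m_k$, draw $L$ codewords $x_k(m_k,l)$ from $\mu_k$, all independently. For large $n$, codebook $k$ has at most $e^{n(\tilde R_k+\xi)}$ words. Put

$$\Sigma_{m_k}=\frac1L\sum_{l=1}^L|v(x_k(m_k,l))\rangle\langle v(x_k(m_k,l))| .$$

Call $m_k$ *good* if $\|\Sigma_{m_k}-\mathbb 1\|\le\eta$, where $\eta=n^{-1/4}$. The summands are i.i.d. positive $d\times d$ matrices with mean $\mathbb 1$ and norm $d$. By the matrix Chernoff bound [26], a message fails to be good with probability at most $2d\,e^{-\eta^2L/(3d)}$, which tends to zero.

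*3) Encoder $k$.* For a good message, measure $E_k$ with the operators

$$\frac{|v(x_k(m_k,l))\rangle\langle v(x_k(m_k,l))|}{(1+\eta)L},\qquad l=1,\dots,L,$$

together with the remainder $\mathbb 1-\Sigma_{m_k}/(1+\eta)$. The remainder lies between $0$ and $2\eta\mathbb 1$. On outcome $l$, send $x_k(m_k,l)$.

If the message is not good, the remainder occurs, or the selected word violates the power constraint, send zero. We count these events as errors.

*4) Decoders.* Let $p$ denote the output densities induced by independent inputs with laws $\mu_1,\mu_2$. If $\tilde R_2\ge\mathsf C(a^2P_2)$, receiver 1 accepts a codeword $x_1$ when

$$\ln\frac{p(y_1|x_1)}{p(y_1)}>n(\tilde R_1+2\xi). \tag{7}$$

Otherwise, it accepts $x_1$ when some codeword $x_2$ satisfies both

$$\ln\frac{p(y_1|x_1,x_2)}{p(y_1|x_2)}>n(\tilde R_1+2\xi),\qquad \ln\frac{p(y_1|x_1,x_2)}{p(y_1)}>n(\tilde R_1+\tilde R_2+3\xi). \tag{8}$$

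If exactly one codeword is accepted, the receiver outputs its message. Receiver 2 uses the mirror rule.

*5) Analysis of Probability of Error.* For good messages, the outcomes $(l_1,l_2)$ have probability at most $L^{-2}w(x_1(m_1,l_1),x_2(m_2,l_2))$, where

$$w(x_1,x_2)=|\langle v(x_1)\otimes v(x_2)|\phi\rangle|^2 .$$

By orthonormality, $w$ is a probability density with respect to $\mu_1\otimes\mu_2$. Without the truncation to $\mathcal T$, it would equal

$$w_0(x_1,x_2)=\prod_{i=1}^n\Big(1\pm2\sqrt{\lambda(1-\lambda)}\,\operatorname{sgn}(x_1[i]x_2[i])\Big).$$

Parseval's identity and the Cauchy–Schwarz inequality give $\|w-w_0\|_1\le2\|\phi-\psi^{\otimes n}\|\to0$.

Now average the error probability over the codebooks and sum over the $L^2$ outcomes. The weight $w$ changes only the law of the two selected codewords. Up to $o(1)$, the average is therefore at most the error probability in the following experiment: the selected pair has density $w_0$, and all other codewords are independent of it and of each other, with laws $\mu_k$.

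Under $w_0$, the symbol pairs are i.i.d. Their marginals are $\mathcal N(0,P_k)$, so the power constraints hold with probability tending to one. Their covariance is

$$\pm2\sqrt{\lambda(1-\lambda)}\;\mathbb E|X_1[i]|\;\mathbb E|X_2[i]|=c .$$

Hence $\mathbb EY_1[i]^2=S_1+2ac$. For the selected pair, the three statistics in (7) and (8) have per-symbol means

$$\tfrac12\ln S_1+\frac{ac}{S_1}-\mathsf C(a^2P_2),\qquad C_1,\qquad \tfrac12\ln S_1+\frac{ac}{S_1},$$

respectively. By (5) and the law of large numbers, the selected word is accepted with probability tending to one.

To bound false acceptances, condition on $y_1$ and the selected pair. The likelihood ratio in (7) has mean one for a wrong $x_1$. So does the first ratio in (8) for a wrong $x_1$ with the selected $x_2$, and so does the second ratio when both words are wrong. By Markov's inequality and a union bound, a wrong $x_1$ is accepted with probability at most $2e^{-n\xi}$.

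Receiver 2 is treated in the same way. Thus some sequence of codebooks has vanishing error probability at both receivers. ∎

## VII. Proof of Theorem 2 (Outer Bound)

The following conventions apply to all converse arguments in Sections VII to IX. Fix a non-signaling code of length $n$. The symbols $X_k,Y_k$ denote blocks, all entropies and mutual informations are divided by $n$, and $R_k$ stands for $I(M_k;Y_k)$. By Fano's inequality, every point of the capacity region is dominated by a limit of such pairs.

Subtract the means of $X_1$ and $X_2$. This preserves (1), the mutual informations and the bounds $\mathbb E\|X_k\|^2\le nP_k$. Put

$$c=\tfrac1n\mathbb E\langle X_1,X_2\rangle .$$

Then $c^2\le P_1P_2$, and $c=0$ for unassisted codes. Our bounds do not depend on $n$, so they pass to the limit along a subsequence on which $c$ converges.

*1) Basic Inequalities.* Let $Z$ denote a standard Gaussian vector independent of the messages and inputs. Write $g(Y|U)=h(Y|U)-h(Z)$. For vectors $Y,U\in\mathbb R^n$ and every real $t$, the maximum entropy bound gives

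$$g(Y|U)\le\tfrac12\ln\big(\tfrac1n\mathbb E\|Y-tU\|^2\big). \tag{9}$$

Define

$$f_1(\gamma)=I(X_1;\sqrt\gamma X_1+Z\,|\,M_2,X_2)=g(\sqrt\gamma X_1+Z\,|\,M_2,X_2),$$

and let $f_2$ be its mirror. By the I-MMSE formula [27], $2f_k'(\gamma)$ is a conditional minimum mean-square error per symbol. This error is nonincreasing in $\gamma$ and is at most $P_k/(1+\gamma P_k)$. So $f_k$ is nondecreasing and concave, $f_k(0)=0$, and

$$f_k(\gamma')-f_k(\gamma)\le\mathsf C(\gamma'P_k)-\mathsf C(\gamma P_k)\qquad(\gamma'\ge\gamma). \tag{10}$$

By (1), conditioning on $(M_2,X_2)$ cannot decrease the information about $M_1$. Hence, for all real $u,v$,

$$I(M_1;uX_1+vX_2+Z)\le I(M_1;uX_1+Z\,|\,M_2,X_2)\le f_1(u^2). \tag{11}$$

With its mirror, this gives $R_k\le f_k(1)$. Also, $g(Y_1|M_1)\ge g(Y_1|M_1,X_1)=f_2(a^2)$, so

$$R_1\le\tfrac12\ln(S_1+2ac)-f_2(a^2). \tag{12}$$

Finally, let $U_1=\sqrt\beta X_1+N_1$. Here $N_1$ is standard Gaussian noise, jointly Gaussian with $Z_1$, with correlation $\varrho\in(-1,1)$ in each coordinate. We have

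$$R_1\le I(M_1;U_1)+h(Y_1|U_1)-h(Y_1|U_1,M_1,X_1).$$

The last entropy equals $h(aX_2+Z_1-\varrho N_1\,|\,M_1,X_1)$. Using (11), we obtain

$$R_1\le f_1(\beta)+g(Y_1|U_1)-f_2\Big(\frac{a^2}{1-\varrho^2}\Big)-\tfrac12\ln(1-\varrho^2). \tag{13}$$

*2) Part (a).* Applying (9) with $t=c/P_2$ gives

$$R_1\le f_1(1)\le g(X_1+Z|X_2)\le\mathsf C(P_1-c^2/P_2).$$

Monotonicity and (10) give $R_2\le f_2(1)\le f_2(a^2)+[C_2-\mathsf C(a^2P_2)]^+$. Adding (12) yields the first sum bound. The other two bounds are mirrors.

*3) Part (b).* Put $x=f_1(b^2)$ and $y=f_2(a^2)$. We claim that

$$R_1\le\tfrac12\ln S_1+\ell-y,\qquad R_1\le D_1+x,\qquad R_1\le G_1+\ell+x-y. \tag{14}$$

The first bound follows from (12), since $2ac\le S_1$. The second follows from $R_1\le f_1(1+b^2)$ and (10).

For the third, use (13) with $\beta=b^2$ and $\varrho=0$. With $t=|b|P_1/(1+b^2P_1)$, the vector $X_1-tU_1$ has power at most $P_1/(1+b^2P_1)$. Thus $Y_1-tU_1$ has power at most

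$$1+2\Big(a^2P_2+\frac{P_1}{1+b^2P_1}\Big),$$

and (9) gives $g(Y_1|U_1)\le G_1+\ell$.

Adding bounds from (14) and its mirror so that $x$ and $y$ cancel, we get

$$R_1+R_2\le\tfrac12\ln S_1+D_2+\ell,\qquad R_1+R_2\le G_1+G_2+2\ell,$$
$$2R_1+R_2\le\tfrac12\ln S_1+D_1+G_2+2\ell,$$

as well as their mirrors. Since $R_k\le C_k$, it follows that $(R_1-\ell,R_2-\ell)\in\mathcal R_0$. If both rates are at least $2\ell=\ln2$, Lemma 1 proves the claim. Otherwise, single-user coding proves it. ∎

## VIII. Proof of Theorem 3 (Corner Points)

*1) Lower Bounds.* With $\tilde R_1=C_1$, the inequalities (5) hold whenever

$$\tilde R_2\le\min\{r_a+ac/S_1,\;r_b+bc/S_2,\;C_2\}. \tag{15}$$

Taking $\lambda=0$ shows that $(C_1,r)\in\mathcal C$, so $F\ge0$.

Suppose that the corner is soft, so $r<C_2$. If $r=r_a$, then $a\ne0$. If $r=r_b$, then $b\ne0$, because $b=0$ gives $r_b=C_2$. If both equalities hold, then $ab>0$. In each case, one sign of $c$ increases every term of (15) that attains the minimum at $c=0$. For small $|c|$, we may therefore take $\tilde R_2=r+\kappa'|c|$ with a constant $\kappa'>0$.

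Choose $\lambda$ with $h_b(\lambda)=\varepsilon$, so that $\lambda\sim\varepsilon/\ln(1/\varepsilon)$. Theorem 1 gives $F_{\rm ET}(\varepsilon)\ge\kappa'|c|-\varepsilon$. Since $|c|$ has order $\sqrt\lambda$, the lower bound follows.

*2) An Auxiliary Receiver.* The proof in [24] replaces one input by an independent Gaussian vector, and it uses the independence of the two inputs. The next lemma needs only (1). For $\gamma\ge\theta^2$, let

$$Y_{\theta,\gamma}=\big(X_1+\theta X_2+Z,\ \sqrt{\gamma-\theta^2}\,X_2+Z'\big),$$

where $Z,Z'$ are independent standard Gaussian noise vectors.

**Lemma 2.** Let $\theta\ne0$ and $\gamma>\theta^2$, and put

$$\alpha=\frac{\theta P_1}{1+P_1},\qquad \tau=\frac{\gamma-\theta^2}{\gamma-\theta^2+(\theta-\alpha)^2}.$$

If $I(M_1;Y_{\theta,\gamma})\ge C_1-\varepsilon$, then $f_2(\gamma)-f_2(\gamma-\tau\alpha^2)\le\varepsilon$.

*Proof.* Changing the sign of $X_2$ if necessary, assume $\theta>0$. Write $Y_{\theta,\gamma}=(Y',Y'')$ and $u=\sqrt{1-\tau}$. Apply the orthogonal transformation

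$$V=uY'+\sqrt\tau\,Y'',\qquad W=\sqrt\tau\,Y'-uY''.$$

Since $u\sqrt{\gamma-\theta^2}=\sqrt\tau(\theta-\alpha)$, this gives

$$V=uX_1+vX_2+Z_V,\qquad W=\sqrt\tau\,(X_1+\alpha X_2)+Z_W$$

for some real $v$, with independent standard noises. The combination $X_1+\alpha X_2$ is the one used in dirty paper coding [28]. Orthogonality gives

$$v^2=\gamma-\tau\alpha^2,\qquad uv=\theta-\tau\alpha=\frac{\alpha(1+u^2P_1)}{P_1}.$$

Let $t=\sqrt\tau\,uP_1/(1+u^2P_1)$. Then $tv=\sqrt\tau\,\alpha$, so $X_2$ cancels from

$$W-tV=\frac{\sqrt\tau}{1+u^2P_1}X_1+Z_W-tZ_V .$$

This vector has power at most $(1+P_1)/(1+u^2P_1)$. By (9),

$$g(W|V)\le C_1-\mathsf C(u^2P_1).$$

On the other hand, the hypothesis together with (10) and (11) gives

$$I(M_1;W|V)=I(M_1;V,W)-I(M_1;V)\ge C_1-\varepsilon-\mathsf C(u^2P_1).$$

Subtracting, we find $g(W|V,M_1)\le\varepsilon$. Given $X_1$, the vector $V$ observes $X_2$ at signal-to-noise ratio $v^2$, and the pair $(V,W)$ observes it at ratio $\gamma$. Therefore

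$$f_2(\gamma)-f_2(v^2)=I(X_2;W|V,M_1,X_1)=g(W|V,M_1,X_1)\le\varepsilon. \qquad ∎$$

If also $\gamma\le1$, the lemma and the concavity of $f_2$ give

$$f_2(1)-f_2(\gamma)\le\frac{\varepsilon}{\tau\alpha^2}. \tag{16}$$

*3) Upper Bounds.* Consider a code with $R_1\ge C_1-\varepsilon$, where $\varepsilon>0$ is small. The first bound in (6) gives $c^2\le2P_2(1+P_1)\varepsilon$. From (6) and (12),

$$R_2\le C_2,\qquad R_2\le r_b+\varepsilon+bc/S_2,\qquad f_2(a^2)\le r_a+\varepsilon+ac/S_1 .$$

The terms added to $r_a$ and $r_b$ are $O(\sqrt\varepsilon)$ in general, and they equal $\varepsilon$ for unassisted codes. This proves the upper bounds for $a=0$. It also proves them for $|a|\ge1$, since then $R_2\le f_2(1)\le f_2(a^2)$.

For $0<|a|<1$, it remains to bound $f_2(1)-f_2(a^2)$.

For a non-signaling code, take $\theta=a$ and $\gamma=a^2+\sqrt\varepsilon\le1$. The first component of $Y_{\theta,\gamma}$ is $Y_1$, so Lemma 2 applies. Here $\tau\ge\sqrt\varepsilon$. By (10) and (16),

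$$f_2(1)-f_2(a^2)\le\big(P_2/2+\alpha^{-2}\big)\sqrt\varepsilon .$$

For an unassisted code, take $\theta=a/2$ and $\gamma=a^2$. The appendix shows that $I(M_1;Y_{a/2,a^2})\ge I(M_1;Y_1)$, so Lemma 2 applies again. Now $\tau$ and $\alpha$ do not depend on $\varepsilon$, and (16) gives $f_2(1)-f_2(a^2)=O(\varepsilon)$.

All constants depend only on the channel. The bounds are continuous in $\varepsilon$, so they pass to the capacity regions, including at $\varepsilon=0$. ∎

## IX. Proofs of Theorems 4 and 5 (Classification)

### A. Capacity Region

From the definitions, $r_a\ge C_2$ exactly when $a=0$ or $a^2\ge1+P_1$. Likewise, $r_b\ge C_2$ exactly when $b=0$ or $b^2\ge1+P_2$. So (A) is equivalent to $r=C_2$. By symmetry, it is also equivalent to the mirror of this equality.

*Statement 3 implies statement 2.* Under (A), the point $(C_1,C_2)$ lies in $\mathcal C$, while (6) gives $R_k\le C_k$ on $\mathcal C_{\rm NS}$. Under (B), the bracketed terms in (6) vanish. Since $ab<0$, at least one of $ac$ and $bc$ is nonpositive. As $S_1=S_2$, the bounds (6) imply (2).

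*Statement 2 implies statement 1.* This follows from $\mathcal C\subseteq\mathcal C_{\rm ET}\subseteq\mathcal C_{\rm NS}$.

*Statement 1 implies statement 3.* By Theorem 3, neither corner is soft. Suppose that (A) fails. Then $r<C_2$, so Definition 2 forces $r_a=r_b=r$ and $ab\le0$. These equalities exclude $a=0$ and $b=0$, so $ab<0$. The mirror of $r_a=r_b$ holds for the same reason. The two equalities read

$$\frac{S_1}{S_2}=\frac{1+P_1}{1+\min\{b^2,1\}P_1},\qquad \frac{S_2}{S_1}=\frac{1+P_2}{1+\min\{a^2,1\}P_2}.$$

Both right-hand sides are at least one, and their product is one. Hence both equal one, which gives (B). ∎

### B. Sum Capacity

*1) Part (a).* For $a=0$ or $|a|\ge1$, the bounds (6) imply

$$R_1+R_2\le C_1+\min\{r_a+ac/S_1,\;r_b+bc/S_2,\;C_2\}.$$

Setting $c=0$ shows that the unassisted sum capacity is $C_1+r$. If the corner is soft, then $F_{\rm ET}(\varepsilon)>\varepsilon$ for small $\varepsilon$, so entanglement exceeds this value. Otherwise, either $r=C_2$, or $r_a=r_b=r$ with $ab<0$. In both cases the minimum is at most $r$ for every $c$.

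*2) Part (b).* For small $\lambda$, Theorem 1 allows

$$\tilde R_1=\tfrac12\ln S_1-\mathsf C(a^2P_2)+ac/S_1$$

and its mirror. The resulting sum rate is

$$R_{\rm TIN}+c\,(a/S_1+b/S_2)-2h_b(\lambda).$$

If $a/S_1+b/S_2\neq0$, this exceeds $R_{\rm TIN}$ for small $\lambda$ and the right sign of $c$.

For the converse, we show that every non-signaling code satisfies

$$R_1+R_2\le R_{\rm TIN}+c\,(a/S_1+b/S_2). \tag{17}$$

We use (13) and its mirror with genie signals as in [17]. Choose positive $\varrho_1,\varrho_2$ and $\beta_1,\beta_2$ by

$$\varrho_1^2=|b|(1+a^2P_2),\quad \varrho_2^2=1-\varrho_1^2,\quad \sqrt{\beta_1}=\frac{\varrho_1}{1+a^2P_2},\quad \sqrt{\beta_2}=\frac{\varrho_2}{1+b^2P_1}.$$

Condition (4) and $ab\ne0$ give $\varrho_k\in(0,1)$, as well as

$$\beta_1\ge\frac{b^2}{1-\varrho_2^2},\qquad \beta_2\ge\frac{a^2}{1-\varrho_1^2}.$$

In the sum of the two bounds, each $f_k$ therefore appears as an increment. By (10), this increment is at most its value for independent Gaussian inputs of full power.

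For those Gaussian inputs, $U_k-\sqrt{\beta_k}Y_k$ is independent of $(X_k,Y_k)$. The sum of the two bounds then equals

$$\sum_kI(X_k;Y_k,U_k)=\sum_kI(X_k;Y_k)=R_{\rm TIN}.$$

It remains to compare $g(Y_1|U_1)$ with its Gaussian value $\frac12\ln\sigma^2$. Let $t$ be the regression coefficient of $Y_1$ on $U_1$ for the Gaussian inputs. Their covariance is $\sqrt{\beta_1}S_1$, so $\sigma^2=S_1(1-t\sqrt{\beta_1})$. For the actual code,

$$\tfrac1n\mathbb E\|Y_1-tU_1\|^2\le\sigma^2+2ac\,(1-t\sqrt{\beta_1})=\sigma^2(1+2ac/S_1).$$

By (9), $g(Y_1|U_1)\le\frac12\ln\sigma^2+ac/S_1$. This inequality and its mirror prove (17). ∎

## X. Proofs of Theorems 6 and 7 (Strong Interference)

In this section, information quantities are not divided by $n$.

### A. Outer Bound

For input and output blocks, Fano's inequality and (1) give

$$nR_2-o(n)\le I(M_2;Y_2|M_1,X_1)\le I(X_2;Y_2|M_1,X_1)\le I(X_2;Y_1|M_1,X_1).$$

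For the last step, fix the value of $(M_1,X_1)$. One input block is then constant, so the two blocks are independent and the block form of (3) applies.

Adding $nR_1-o(n)\le I(M_1,X_1;Y_1)$ gives

$$n(R_1+R_2)-o(n)\le I(X_1,X_2;Y_1)\le\sum_iI(X_1[i],X_2[i];Y_1[i]).$$

Memorylessness also gives $I(X_2;Y_2|M_1,X_1)\le\sum_iI(X_2[i];Y_2[i]\,|\,X_1[i])$. The mirror bounds hold as well. All four single-letter quantities are concave and continuous in the joint input law. Averaging that law over $i$ and passing to a convergent subsequence proves Theorem 6. ∎

### B. The Example

*1) Strong Interference and Sum Capacity.* Fix the input of transmitter 2. The permutation

$$(j_1,j_2,u,v)\mapsto\big(j_1,j_2,\;u\oplus A_2(j_1),\;v\oplus A_2(j_1)\big)$$

of the output alphabet maps the law of $Y_2$ to that of $Y_1$, for every input of transmitter 1. The mirror construction works when the input of transmitter 1 is fixed. So (3) holds with equality.

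With the perfect entangled strategy, receiver $k$ reads $(q_k,s_k)$ without error. Thus $(\ln6,\ln6)$ is achievable. Theorem 6 bounds the sum rate by $\ln36$.

*2) Consequences of Joint Decoding.* Suppose that a sequence of non-signaling codes has sum rate tending to $\ln36$, and that both receivers decode $M=(M_1,M_2)$ with vanishing error. Fano's inequality gives

$$H(Y_k|M)=o(n),\qquad H(Y_k)=n\ln36-o(n).$$

Each lost round contributes $\ln36$ to $H(Y_1|X_1,X_2)$, which is at most $H(Y_1|M)$. Hence the expected number of lost rounds is $o(n)$.

Let $Q_k$ and $A_k$ now denote the blocks of questions and answers, and put $T[i]=A_1[i](Q_2[i])$. In a won round, $Y_1[i]$ consists of the two questions and two further bits, and the two outputs together reveal $T[i]$. Applying Fano's inequality to each symbol gives

$$H(Q_1,Q_2,T|M)=o(n),\qquad H(Q_1,Q_2)=n\ln9-o(n). \tag{18}$$

By (1), $H(Q_k|M_k)=H(Q_k|M)=o(n)$. Using (1) again,

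$$I(M_1,A_1;M_2,Q_2)\le H(Q_2|M_2)=o(n). \tag{19}$$

*3) The Answers Are Almost Deterministic.* Let $W_i=(M_1,A_1[1],\dots,A_1[i-1])$. The earlier symbols of $T$ are functions of $(W_i,Q_2)$, and $T[i]$ is a function of $(A_1[i],Q_2[i])$. By (18) and (19),

$$\begin{aligned}\sum_iH(T[i]\,|\,W_i,Q_2[i])&\le\sum_iH(T[i]\,|\,W_i,M_2,Q_2)+\sum_iI(A_1[i];M_2,Q_2|W_i)\\ &\le H(T|M,Q_2)+I(A_1;M_2,Q_2|M_1)=o(n).\end{aligned}$$

For a uniformly random index $i$, the bit $A_1[i](Q_2[i])$ can therefore be guessed from $(i,W_i,Q_2[i])$ with error probability $o(1)$.

Equations (18) and (19) also give $H(Q_2|M_1,A_1)=n\ln3-o(n)$. By Pinsker's inequality, we may replace $Q_2[i]$ by a uniform question independent of $(i,M_1,A_1)$, at a cost of $o(1)$ in total variation. So each of the three bits of $A_1[i]$ can be guessed from $(i,W_i)$ with error probability $o(1)$. By Fano's inequality,

$$H(A_1|M_1)=\sum_iH(A_1[i]\,|\,W_i)=o(n).$$

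*4) A Classical Strategy.* Put $V_k=(Q_k,A_k)$. By (1) and the previous step,

$$I(V_1;V_2)\le H(V_1|M_1)\le n\delta_n^2$$

for some positive $\delta_n\to0$.

We now use the wringing argument [29]. For a set $\mathcal J$ of positions, let $V_{\mathcal J}$ collect both players' symbols at those positions. Start with $\mathcal J=\emptyset$, and add a position $i$ whenever

$$I(V_1[i];V_2[i]\,|\,V_{\mathcal J})>\delta_n .$$

By the chain rule, each addition lowers $I(V_1;V_2|V_{\mathcal J})$ by more than $\delta_n$. The process therefore stops with $|\mathcal J|\le n\delta_n$. By (18), we then have $H(Q_1,Q_2|V_{\mathcal J})=n\ln9-o(n)$.

Take $i$ uniformly at random and condition on $(i,V_{\mathcal J})$. By Pinsker's inequality, the conditional law of $(V_1[i],V_2[i])$ is, on average, within $o(1)$ in total variation of a product law with uniform questions. Such a product law is a classical strategy. The probability of winning round $i$ is thus at most $8/9+o(1)$. This contradicts the fact that only $o(n)$ rounds are lost, and proves Theorem 7. ∎

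## XI. Conclusion and Discussion

We have classified the two-user real scalar Gaussian ICs on which entangled transmitters enlarge the capacity region. They enlarge it exactly when non-signaling transmitters do, namely outside the families (A) and (B). The corner points stay in place, and the advantage is at most one bit per user. For discrete channels with strong interference, the classical rate bounds hold with dependent inputs, but joint decoding can lose rate.

The gains that we certify are small, and we have not optimized them. For $a=b=1$ and $P_1=P_2=10$, Theorem 1 with $\lambda=3\cdot10^{-4}$ raises the sum rate by about $0.005$ nats per channel use.

Several questions remain open. We have not determined $\mathcal C_{\rm ET}$ outside (A) and (B). At a soft corner, our upper and lower bounds differ by a factor of order $\sqrt{\ln(1/\varepsilon)}$. When $0<|a|,|b|<1$ and (4) fails, the region grows, but we have not decided whether the sum capacity does. Finally, our encoders measure many qubits jointly, and it would be useful to know whether simpler measurements suffice.

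## Appendix: Monotonicity for Independent Inputs

We show that $I(M_1;Y_{a/2,a^2})\ge I(M_1;Y_1)$ for every unassisted code. Here the inputs are independent and finitely supported, and $X_1$ is a function of $M_1$. Information quantities are not divided by $n$.

For $|\theta|\le|a|$, let $J(\theta)=I(X_1,X_2;Y_{\theta,a^2})$. Then

$$I(M_1;Y_{\theta,a^2})=J(\theta)-I(X_2;aX_2+Z),$$

and the last term does not depend on $\theta$. Since $Y_{a,a^2}$ is equivalent to $Y_1$, it suffices to prove $J(a/2)\ge J(a)$.

For a real Gaussian channel $\mathsf HX+Z$, the gradient of the mutual information with respect to $\mathsf H$ is $\mathsf H\mathsf E$, where $\mathsf E$ is the minimum mean-square error matrix [30]. In our channel, the diagonal blocks of $\mathsf H^{\mathsf T}\mathsf H$ are constant, and its off-diagonal blocks equal $\theta\mathbb 1$. Hence, for $|\theta|<|a|$,

$$J'(\theta)=\mathbb E\operatorname{Tr}\operatorname{Cov}(X_1,X_2\,|\,Y_{\theta,a^2}).$$

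Each posterior law has the form

$$\pi(x_1,x_2)=\nu_1(x_1)\,\nu_2(x_2)\,e^{-\theta\langle x_1,x_2\rangle},$$

with positive functions $\nu_1,\nu_2$ on the codebooks. Let $\bar\pi$ be the product of its marginals. The function $\ln(\pi/\bar\pi)$ equals $-\theta\langle x_1,x_2\rangle$ plus functions of one variable, and those have the same mean under $\pi$ and $\bar\pi$. Therefore

$$0\le D(\pi\|\bar\pi)+D(\bar\pi\|\pi)=-\theta\operatorname{Tr}\operatorname{Cov}_\pi(X_1,X_2).$$

It follows that $\theta J'(\theta)\le0$. By continuity at $\theta=a$, we conclude that $J(a/2)\ge J(a)$. ∎

## References

[1] J. Hawellek, A. Mohan, H. Aghaee, and C. Deppe, "The interference channel with entangled transmitters," arXiv:2411.10067, 2024.

[2] Y. Quek and P. W. Shor, "Quantum and superquantum enhancements to two-sender, two-receiver channels," *Phys. Rev. A*, vol. 95, 052329, 2017.

[3] F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, "Playing games with multiple access channels," *Nat. Commun.*, vol. 11, 1497, 2020.

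[4] J. Nötzel, "Entanglement-enabled communication," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, no. 2, 2020.

[5] U. Pereg, C. Deppe, and H. Boche, "The multiple-access channel with entangled transmitters," arXiv:2303.10456, 2023.

[6] Y. Yao and S. A. Jafar, "Unlocking exponential and unbounded robust gains in Shannon capacity of classical multiple access channels with causal CSIT via quantum entanglement assistance," arXiv:2606.05412, 2026.

[7] E. Mizrahi and U. Pereg, "Can quantum entanglement increase the capacity of a classical relay channel?" arXiv:2610.25334, 2026.

[8] O. Fawzi and P. Fermé, "Multiple-access channel coding with non-signaling correlations," arXiv:2206.10968, 2022.

[9] P. Noorzad, M. Effros, and M. Langberg, "The unbounded benefit of encoder cooperation for the k-user MAC," *IEEE Trans. Inf. Theory*, vol. 64, no. 5, 2018.

[10] A. Winter, "'Extrinsic' and 'intrinsic' data in quantum measurements: Asymptotic convex decomposition of positive operator valued measures," *Commun. Math. Phys.*, vol. 244, 2004.

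[11] A. Ambainis, L. J. Schulman, A. Ta-Shma, U. Vazirani, and A. Wigderson, "The quantum communication complexity of sampling," *SIAM J. Comput.*, vol. 32, no. 6, 2003.

[12] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, vol. 68, no. 2, 2022.

[13] A. B. Carleial, "A case where interference does not reduce capacity," *IEEE Trans. Inf. Theory*, vol. 21, no. 5, 1975.

[14] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 27, no. 1, 1981.

[15] H. Sato, "The capacity of the Gaussian interference channel under strong interference," *IEEE Trans. Inf. Theory*, vol. 27, no. 6, 1981.

[16] M. H. M. Costa and A. El Gamal, "The capacity region of the discrete memoryless interference channel with strong interference," *IEEE Trans. Inf. Theory*, vol. 33, no. 5, 1987.

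[17] V. S. Annapureddy and V. V. Veeravalli, "Gaussian interference networks: Sum capacity in the low-interference regime and new outer bounds on the capacity region," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, 2009.

[18] X. Shang, G. Kramer, and B. Chen, "A new outer bound and the noisy-interference sum-rate capacity for Gaussian interference channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 2, 2009.

[19] A. S. Motahari and A. K. Khandani, "Capacity bounds for the Gaussian interference channel," *IEEE Trans. Inf. Theory*, vol. 55, no. 2, 2009.

[20] R. Wydaeghe, "A counterexample to the conjectured optimality of Gaussian Han–Kobayashi coding," arXiv:2612.24778, 2026.

[21] R. H. Etkin, D. N. C. Tse, and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, vol. 54, no. 12, 2008.

[22] E. Telatar and D. Tse, "Bounds on the capacity region of a class of interference channels," in *Proc. IEEE ISIT*, 2007.

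[23] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[24] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, no. 7, 2016.

[25] G. Brassard, A. Broadbent, and A. Tapp, "Quantum pseudo-telepathy," *Found. Phys.*, vol. 35, no. 11, 2005.

[26] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, no. 4, 2012.

[27] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[28] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, no. 3, 1983.

[29] R. Ahlswede, "An elementary proof of the strong converse theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 7, no. 3, 1982.

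[30] D. P. Palomar and S. Verdú, "Gradient of mutual information in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 1, 2006.
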